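# Sharp oracle complexity of Lipschitz upper-$C^2$ problems, with applications to quadratic penalty smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic penalty smoothing of a two-stage problem produces an upper-$C^2$ objective whose curvature bound $\rho$ can be huge while its Lipschitz constant $G$ stays moderate. On a closed convex set, the simplified bundle method of Wang and Petra reaches an $\epsilon$-stationary point in $2T$ steps, where $T=\rho\Delta/\epsilon^2$ and $\Delta$ bounds the initial gap. We determine how far this bound can be improved. When $G/\epsilon$ and $T$ exceed an absolute constant, the dimension-free complexity for randomized algorithms is, up to constant factors,
$$T\exp\Big(-\Theta\big(\tfrac{\epsilon}{G}\sqrt{\log T}\big)\Big).$$
The lower bound holds for objectives with a Lipschitz gradient and for every local oracle. The upper bound is attained by adding random extrapolations to the method. For uniformly calm second-stage problems and a fixed small tolerance, a penalty coefficient $\mu$ therefore costs $\mu e^{-\Theta(\sqrt{\log\mu})}$ second-stage solves in the worst case. The same law governs the dependence of Goldstein stationarity on its inverse radius at a fixed small tolerance.

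**Keywords:** Optimization; Nonsmooth; Nonconvex; Upper-$C^2$; Oracle complexity

## 1 Introduction

The subject of this report is the number of objective evaluations required by
$$\underset{x}{\text{minimize}}\ \ r(x)\qquad\text{subject to}\ \ x\in X. \tag{1}$$
Here $X\subset\mathbb R^n$ is closed and convex, and $r$ is Lipschitz, upper-$C^2$ and accessible only through an expensive oracle. Wang and Petra [1] designed a simplified bundle method for such objectives and proved, under a constraint qualification, that its accumulation points are KKT points. They also allow smooth nonconvex equality constraints. Our lower bound carries over to that larger class, while our algorithm needs a convex $X$.

### 1.1 Penalty parameters in two-stage problems

In security-constrained AC optimal power flow, evaluating $r$ means solving the contingency problems. The upper-$C^2$ property is obtained in [1] by moving the coupling constraints into a quadratic penalty with coefficient $\mu$, which equals $10^9$ in the reported experiment. The curvature bound $\rho$ is proportional to $\mu$. The Lipschitz constant $G$, however, stays bounded when the second stage is uniformly calm (Lemma 2.2).

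Let $\Delta$ bound the initial gap, and put $T=\rho\Delta/\epsilon^2$. With quadratic coefficient $\rho$, the method of [1] finds an $\epsilon$-stationary point of (1) within $2T$ steps. This estimate is linear in $\mu$, and we ask whether it must be.

Let $\mathsf N$ be the number of evaluations that the best randomized algorithm needs, in the worst case over all dimensions. We prove that there are absolute constants $c,C>0$ such that, for $G\ge C\epsilon$ and $T\ge C$,
$$c\,T\exp\Big(-C\frac{\epsilon}{G}\sqrt{\log T}\Big)\ \le\ \mathsf N\ \le\ C\,T\exp\Big(-c\frac{\epsilon}{G}\sqrt{\log T}\Big). \tag{2}$$
In this range, the bound $2T$ is thus optimal up to a constant factor exactly when $G/\epsilon$ is at least of order $\sqrt{\log T}$. For fixed $G/\epsilon$ it can be improved by more than any power of $\log T$, but by no power of $T$.

### 1.2 Oracle complexity in nonconvex optimization

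Carmon, Duchi, Hinder and Sidford [2] proved the lower bound $\Omega(T)$ for functions with a $\rho$-Lipschitz gradient, and recent work obtains it in fixed dimension [3]. These results impose no Lipschitz bound on the function. The hard function of [2] has Lipschitz constant of order $\sqrt{\rho\Delta}$, so it does not cover $\rho\to\infty$ with $G$ fixed.

Similar restrictions appear in nonsmooth optimization. For $(\delta,\epsilon)$-Goldstein stationarity [4], the stochastic lower bound of Cutkosky, Mehta and Orabona [5] and the exact-gradient lower bound of Kornowski [6] both need $\delta\gtrsim\epsilon\Delta/G^2$. Kornowski and Shamir [7] have hard functions with a bounded Lipschitz constant, but their length scale is exponentially small in the number of queries.

The closest work is by Li and Pan [8]. For nonsmooth $\rho$-weakly convex functions and Moreau-envelope stationarity, they prove the tight bound $\Omega(\rho G^2\Delta/\epsilon^4)$ for small $\epsilon$ under the condition
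$$\Delta\le (G^2/\rho)\exp\big(G^2/(200\epsilon^2)\big).$$
This is a precedent, in a different function class, for the regime $G/\epsilon\gtrsim\sqrt{\log T}$ of (2). We know of no polynomial lower bound in $\rho$ at fixed $G/\epsilon$, and of no dimension-free upper bound that is $o(\rho)$ there. In dimension one, randomization is known to help [9].

Several of our tools are borrowed. Zero-chains with randomly hidden directions come from [2, 10]. Penalties given by the norm of a positive part appear in [6, 8]. The smoothing is that of Lasry and Lions [11], also used in [7]. Summing the deviations of a path from straightness over dyadic scales is familiar from Jones's work on rectifiable curves [12].

Section 2 fixes the model and relates it to penalty smoothing. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bound. Section 5 gives two applications, and Section 6 lists what remains open. A smoothing lemma is proved in the Appendix.

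## 2 Problem description, preliminaries and regularization

### 2.1 Preliminaries and notation

Norms are Euclidean, logarithms are natural unless a base is shown, and vector inequalities are componentwise. We write $\Pi_X$ for the projection onto $X$ and $\bar\partial$ for the Clarke subdifferential. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 2.1.** The set $X$ is closed and convex, $x_0\in X$, and $r$ is upper-$C^2$. At $x\in X$ the oracle returns $r(x)$ and $g(x)\in\bar\partial r(x)$, where $g$ is Borel. For all $x,y\in X$,
$$r(y)-r(x)-g(x)^T(y-x)\le\tfrac\rho2\|y-x\|^2, \tag{3}$$
and moreover $|r(y)-r(x)|\le G\|y-x\|$ and $r(x_0)-r(x)\le\Delta$.

With quadratic coefficient $\rho$ and the convex constraints kept in the subproblem, the simplified bundle step is
$$d(x)=\Pi_X\big(x-g(x)/\rho\big)-x .$$
We call $x$ **$\epsilon$-stationary** if $\rho\|d(x)\|\le\epsilon$. This is the stopping test of [1] with tolerance $\epsilon/\rho$. For $X=\mathbb R^n$ it reads $\|g(x)\|\le\epsilon$.

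The projection inequality gives
$$g(x)^Td(x)\le-\rho\|d(x)\|^2. \tag{4}$$
By (3) and (4), a step from a point that is not $\epsilon$-stationary lowers $r$ by more than $\epsilon^2/(2\rho)$. This is the source of the bound $2T$.

We define $\mathsf N$ as the least number of oracle calls with which some randomized algorithm outputs an $\epsilon$-stationary point, with probability at least $1/2$, on every instance of Assumption 2.1. The algorithm knows $n,X,x_0,\rho,G,\Delta,\epsilon$. An oracle is **local** if it gives the same answer at $x$ for any two functions that agree near $x$.

### 2.2 Smoothing of the second-stage problem

Let $Y$ be compact and let $p,H$ be continuous. Penalizing the coupling constraint $H(y)=x$ gives
$$r_\mu(x)=\min_{y\in Y}\ p(y)+\mu\|x-H(y)\|^2 .$$
A minimizer $y$ supplies the subgradient $2\mu(x-H(y))$, and (3) holds with $\rho=2\mu$ [1, Section 2.2]. Call the second stage **$G$-calm on $X$** if every $x\in X$ has a $y_x\in Y$ with $H(y_x)=x$ and
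$$p(y_x)\le p(y)+G\|x-H(y)\|\qquad\text{for all }y\in Y.$$

**Lemma 2.2.**

(a) If the second stage is $G$-calm on $X$, then $r_\mu$ is $2G$-Lipschitz on $X$ for every $\mu>0$.

(b) Let $X$ be compact, and let $r:\mathbb R^n\to\mathbb R$ be $G$-Lipschitz with a $2\mu$-Lipschitz gradient. Then $r=r_\mu$ on $X$ for a $G$-calm second stage with linear $p$ and $H$. Its minimizer at $x\in X$ is unique and is determined by $x$, $r(x)$ and $\nabla r(x)$.

*Proof.* (a) A minimizer $y$ satisfies
$$p(y)+\mu\|x-H(y)\|^2\le p(y_x)\le p(y)+G\|x-H(y)\|.$$
So the subgradient has norm at most $2G$. Now apply (3) along a finely divided segment.

(b) The function $r^0(z)=\sup_u\{r(z+u)-\mu\|u\|^2\}$ is finite and $G$-Lipschitz. By its definition,
$$r^0(z)+\mu\|x-z\|^2\ge r(x)\qquad\text{for all }x,z.$$
By (3), equality holds at $z=x-\nabla r(x)/(2\mu)$. Conversely, if equality holds, the left side touches $r$ from above at $x$, so $\nabla r(x)=2\mu(x-z)$. Take $Y$ to be the graph of $r^0$ over a box containing the $G/(2\mu)$-neighborhood of $X$, with $p(z,t)=t$ and $H(z,t)=z$. ∎

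A compact set is the zero set of a smooth function, so the second stage in (b) has the form considered in [1].

## 3 Simplified bundle algorithm with random extrapolation

### 3.1 Algorithm description

A long descent path of a Lipschitz function must be nearly straight at most scales, since otherwise it would descend too steeply between its endpoints. On a straight stretch, the second half can be guessed from the first at no cost. The algorithm makes such guesses at random, with a small probability at every scale.

Let $\epsilon\le G$ and $T\ge1$, and set
$$\delta=\frac\epsilon\rho,\qquad J=\Big\lceil\log_2\frac{32\Delta}{\epsilon\delta}\Big\rceil=\lceil\log_2(32T)\rceil,\qquad \theta=\frac{\epsilon}{9G\sqrt J}.$$

> **Algorithm 1.** All random choices are independent.
>
> $\mathrm{Walk}_0(x)$: Call the oracle at $x$. If $x$ is $\epsilon$-stationary, return $x$. Otherwise return $x+\delta\,d(x)/\|d(x)\|$.
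>
> $\mathrm{Walk}_{j+1}(x)$: Compute $y=\mathrm{Walk}_j(x)$. With probability $\theta$ return $\Pi_X(2y-x)$. Otherwise return $\mathrm{Walk}_j(y)$.
>
> Main loop: Start from $x=x_0$. For $j=J-1,\dots,0$, replace $x$ by $\mathrm{Walk}_j(x)$ with probability $1/2$. Output $x$.

### 3.2 Convergence analysis

If $x$ is not $\epsilon$-stationary, then $\delta<\|d(x)\|$, so the shortened step is feasible. Together with (3) and (4), this gives the following property.

**(S)** The point $y=\mathrm{Walk}_0(x)$ lies in $X$. Either $y=x$ and $x$ is $\epsilon$-stationary, or $\|y-x\|\le\delta$ and $r(y)\le r(x)-\epsilon\delta/2$.

The analysis uses only (S), the Lipschitz bound and the gap bound. Since $\Pi_X$ is nonexpansive, induction gives $\|\mathrm{Walk}_j(x)-x\|\le2^j\delta$.

Let $b_0$ be the indicator of the $\epsilon$-stationary points, and define
$$b_{j+1}(x)=\tfrac12b_j(x)+\tfrac12\,\mathbb E\,b_j(\mathrm{Walk}_j(x)).$$
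Then $b_J(x_0)$ is the success probability of Algorithm 1.

**Lemma 3.1.** Let $\sigma=\epsilon\delta/4$. For $x\in X$ and $y=\mathrm{Walk}_j(x)$,
$$\mathbb E\Big[r(x)-r(y)-\frac{\sigma\|y-x\|^2}{2^j\delta^2}\Big]\ \ge\ 2^j\sigma\Big(1-\frac{9j\theta^2G^2}{\epsilon^2}-b_j(x)\Big).$$

*Proof.* The case $j=0$ follows from (S). For the inductive step, let $y=\mathrm{Walk}_j(x)$ and $z=\mathrm{Walk}_j(y)$. We define $z$ whether or not the algorithm computes it.

Put $D=\|z-2y+x\|$. Then $\|\Pi_X(2y-x)-z\|\le D$, and the parallelogram identity gives
$$\|z-x\|^2=2\|y-x\|^2+2\|z-y\|^2-D^2 .$$
The function $\Psi(u)=r(u)+\sigma\|u-x\|^2/(2^{j+1}\delta^2)$ has Lipschitz constant at most $G+\epsilon/2\le 3G/2$ on the part of $X$ within distance $2^{j+1}\delta$ of $x$. The decision to extrapolate is independent of $(y,z)$. Hence
$$\mathbb E\,\Psi(\mathrm{Walk}_{j+1}(x))\le\mathbb E\Big[r(z)+\frac{\sigma(\|y-x\|^2+\|z-y\|^2)}{2^j\delta^2}-\frac{\sigma D^2}{2^{j+1}\delta^2}+\frac32\theta GD\Big].$$
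Maximizing over $D$ bounds the last two terms by $2^{j+1}\sigma\cdot9\theta^2G^2/\epsilon^2$. Applying the inductive hypothesis at $x$, and conditionally at $y$, completes the proof. ∎

**Theorem 3.2.** Under Assumption 2.1, with $\epsilon\le G$ and $T\ge1$, Algorithm 1 outputs an $\epsilon$-stationary point with probability greater than $3/4$. Its expected number of oracle calls is at most
$$64\,T\exp\Big(-\frac{\epsilon}{18G}\sqrt{\log T}\Big).$$

*Proof.* Lemma 3.1 with $j=J$ gives $\Delta\ge2^J\sigma\,(8/9-b_J(x_0))$. Since $2^J\sigma\ge8\Delta$, we get $b_J(x_0)\ge8/9-1/8>3/4$.

The routine $\mathrm{Walk}_j$ makes $(2-\theta)^j$ calls in expectation. The expected total is therefore
$$\tfrac12\sum_{j<J}(2-\theta)^j\le(2-\theta)^J\le2^Je^{-\theta J/2},$$
and $2^J\le 64T$ gives the stated bound. ∎

Stopping after four times this bound leaves a success probability above $1/2$, by Markov's inequality. This proves the upper bound in (2).

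## 4 A matching lower bound

We construct a function whose coordinates must be discovered in order, whose gradient is bounded, and whose slope is at least of order $\kappa$ until the last coordinate is found.

If each discovered coordinate may be worth at most $a$, a natural 1-Lipschitz reward is
$$\min_N\big\{aN+\|(\xi_j)_{j>N}\|\big\}.$$
Ties between tails at about $\log T$ different scales can reduce its slope to $1/\sqrt{\log T}$. We therefore add up these rewards over prices $a$ spanning a factor of about $e^K$. This puts total weight $K$ on the scales and raises the slope to $K/\sqrt{\log T}$. The weight may also concentrate on a few scales, which would destroy the Lipschitz bound. A cutoff removes the lower prices when that happens.

The symbols in this section are independent of those in Section 3. Fix $\kappa\in(0,1]$, $K\ge1$ and an integer $m$ such that
$$m\ge\kappa^{-2},\qquad e^{2K}m\le e^\Lambda,\qquad\text{where }\Lambda=K^2/\kappa^2. \tag{5}$$
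Put $s=1/\kappa$, $\gamma=10^{-16}$, $\sigma=\sqrt{\gamma/7}$ and $\eta=10^{-12}$. Choose an integer $J$ so large that $h=K/J\le\sigma/(100\sqrt\Lambda)$. The prices are
$$a_k=20\kappa(1-h)^{k-J},\qquad 0\le k\le J.$$
They satisfy $20\kappa\le a_k\le20\kappa e^{2K}$.

### 4.1 The reward function

Let $\Xi=\{\xi\in\mathbb R^{m+1}_+:\xi_{m+1}=s\}$. For $0\le N\le m$, the tail $\xi^{>N}$ is $\xi$ with its first $N$ entries set to zero. Define the 1-Lipschitz functions
$$Z_k(\xi)=\min_{0\le N\le m}\big\{a_kN+\|\xi^{>N}\|\big\}.$$
Let $N_k$ be the smallest minimizer, and put $\tau_k=\|\xi^{>N_k}\|$ and $u_k=\xi^{>N_k}/\tau_k$.

**Lemma 4.1.**

(a) For $k<l$ and $\omega=(1-h)^{l-k}$, we have $N_k\le N_l$, $\langle u_k,u_l\rangle=\tau_l/\tau_k$, and
$$\tau_l\le\frac{Z_l-\omega Z_k}{1-\omega}\le\tau_k .$$

(b) $s\le\tau_k\le Z_0\le a_0m+s\le21se^\Lambda$.

(c) If $\xi_j\le6$ for $i<j\le m$, then $N_k\le i$ for all $k$.

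*Proof.* (a) Adding the two optimality inequalities gives $(a_k-a_l)(N_l-N_k)\ge0$. Hence $N_k\le N_l$, and the inner product follows. Since $a_l=\omega a_k$,
$$Z_l\le a_lN_k+\tau_k=\omega Z_k+(1-\omega)\tau_k,\qquad \omega Z_k\le a_lN_l+\omega\tau_l=Z_l-(1-\omega)\tau_l .$$

(b) Use $\tau_k\le\tau_0\le Z_0$, the choice $N=m$, and (5).

(c) For $i\le N<m$ we have $\|\xi^{>N}\|-\|\xi^{>N+1}\|\le36/(2s)<a_k$. ∎

For $1\le k\le J$ define
$$R_k=\frac{Z_k-(1-h)Z_{k-1}}h,\qquad Q_k=h^2\sum_{1\le i\le j\le k}(R_j/R_i)^\gamma,\qquad S_k=h\sum_{i=0}^{k-1}u_i .$$
Lemma 4.1(a) gives the interlacing
$$\tau_k\le R_k\le\tau_{k-1}. \tag{6}$$
Fix a nonincreasing $C^1$ function $\chi$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. The reward is
$$P(\xi)=Z_0+h\sum_{k=1}^J\chi(Q_k)R_k .$$

It is a $C^1$ function of $Z_0,\dots,Z_J$. Let $\pi(\xi)$ be the vector obtained from the chain rule with $u_k$ in place of $\nabla Z_k$. Write $\chi_k=\chi(Q_k)$, $\chi_0=1$, $\chi_{J+1}=0$, and
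$$\nu_k=\sum_{l=k}^J\chi'(Q_l)R_l\,\frac{\partial Q_l}{\partial R_k}.$$
Then $\pi=\pi^0+\pi^1$, where
$$\pi^0=\sum_{k=0}^J(\chi_k-\chi_{k+1})u_k+h\sum_{k=1}^J\chi_ku_{k-1},\qquad \pi^1=\sum_{k=1}^J\nu_k(u_k-u_{k-1})+h\sum_{k=1}^J\nu_ku_{k-1}.$$

The sequence $Q_k$ increases, so $\pi^0$ is a nonnegative combination of the $u_k$. We also have
$$Q_\ell\le1\ \Rightarrow\ \pi^0\ge S_\ell,\qquad\qquad Q_J\le1\ \Rightarrow\ \pi^1=0. \tag{7}$$

**Lemma 4.2.** On $\Xi$ we have $0\le P\le3Z_0$, $\|\pi^1\|\le52\gamma$, $\|\pi\|\le4$ and $|\pi_j|\le4\kappa\xi_j$.

*Proof.* Let $V$ be the last index with $Q_V<2$. Then $\chi_k=\nu_k=0$ for $k>V$.

*The main term.* For $0\le i<j<V$, (6) gives $\tau_j/\tau_i\le(R_j/R_{i+1})^\gamma$. Also $h^2V\le Q_V$. Therefore
$$\|S_V\|^2\le3Q_V\le6,\qquad\|\pi^0\|\le1+\sqrt6 .$$

*The coefficients $\nu_k$.* For $k\le l\le V$, consider
$$h\sum_{i\le k}(R_k/R_i)^\gamma\qquad\text{and}\qquad h\sum_{j=k}^l(R_j/R_k)^\gamma .$$
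Because $R_k$ is nonincreasing in $k$, expanding the square of either sum bounds that square by $2Q_l$. So both sums lie in $[0,2]$. The derivative $\partial Q_l/\partial R_k$ equals $\gamma h/R_k$ times their difference. Consequently
$$|\nu_k|\le4\gamma\beta_k,\qquad\text{where }\ \beta_k=h\sum_{l=k}^VR_l/R_k\le2 .$$
In particular $0\le P\le Z_0+\beta_1R_1\le3Z_0$. The second sum in $\pi^1$ is bounded entrywise in absolute value by $8\gamma S_V$, so its norm is at most $20\gamma$.

*The first sum in $\pi^1$.* Put $f_k=u_k-u_{k-1}$ and $q_k=1-\tau_k/\tau_{k-1}$. Then $\|f_k\|^2=2q_k$, and for $k<l$,
$$\langle f_k,f_l\rangle=-(\tau_{l-1}-\tau_l)(\tau_k^{-1}-\tau_{k-1}^{-1}).$$
Telescoping on each side of the diagonal gives $\sum_{l\ne k}|\langle f_k,f_l\rangle|\le2q_k$. Hence
$$\Big\|\sum_k\nu_kf_k\Big\|^2\le4\sum_kq_k\nu_k^2\le64\gamma^2\sum_{k\le V}q_k\beta_k^2 .$$
By (6), $\beta_k\le h+h\sum_{l=k}^{V-1}\tau_l/\tau_k$. Since $q_k/\tau_k^2\le\tau_k^{-2}-\tau_{k-1}^{-2}$,
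$$\sum_{k\le V}q_k\Big(h\sum_{l=k}^{V-1}\frac{\tau_l}{\tau_k}\Big)^2\le h^2\sum_{1\le l,l'<V}\frac{\tau_l\tau_{l'}}{\tau_{\min(l,l')}^2}\le\|S_V\|^2\le6 .$$
Thus $\sum_kq_k\beta_k^2\le2(h^2V+6)\le16$, and the first sum has norm at most $32\gamma$. This proves both norm bounds.

*The entries.* We have $(u_k)_j\le\kappa\xi_j(u_k)_{m+1}$. So every nonnegative combination $v$ of the $u_k$ satisfies $v_j\le\kappa\xi_j\|v\|$. As $k$ grows, $(u_k)_j$ is nondecreasing until it drops to zero, so its total variation is at most $2\kappa\xi_j$. Therefore
$$|\pi_j|\le(1+\sqrt6+20\gamma+16\gamma)\kappa\xi_j\le4\kappa\xi_j. \qquad ∎$$

The next lemma provides one ascent direction for a whole neighborhood. For $w\in\mathbb R^{m+1}$, write $\hat w=(w_1,\dots,w_m)$.

**Lemma 4.3.** Let $A\subset\Xi$ be nonempty with diameter at most $\eta s$. There is a $w\in\mathbb R^{m+1}_+$ with $\|\hat w\|+sw_{m+1}\le1$ such that
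$$\langle\pi^0(\xi),w\rangle-192\,\|w\|\,\|\pi^1(\xi)\|\ge c\kappa\qquad\text{for all }\xi\in A .$$

*Proof.* Assign to $u_k$ the *class* $\lfloor\log(\tau_k/s)\rfloor$. By Lemma 4.1(b) there are at most $6\Lambda$ possible classes. Let $M^\ell_q$ be $h$ times the number of indices $0\le k<\ell$ of class $q$.

For $0<\alpha\le1$, grouping by classes and using Cauchy–Schwarz gives
$$h^2\sum_{0\le i\le j<\ell}(\tau_j/\tau_i)^\alpha\le e^\alpha\sum_{t\ge0}e^{-\alpha t}\sum_qM_q^\ell M_{q+t}^\ell\le\frac6\alpha\|M^\ell\|^2 .$$
We also have $h^2\ell\le\|M^\ell\|^2$, and $R_j/R_i\le\tau_{j-1}/\tau_i$ for $i<j$. Taking $\alpha=1$ and $\alpha=\gamma$ yields
$$\|S_\ell\|\le4\|M^\ell\|,\qquad Q_\ell\le\|M^\ell\|^2/\sigma^2 . \tag{8}$$

Next let $u,u'$ be normalized tails of $\xi,\xi'\in A$, with tail norms $\tau,\tau'$. Suppose that $u$ has the larger cut index $N$. Then $\tau\tau'\langle u,u'\rangle=\langle\xi^{>N},\xi'^{>N}\rangle$ lies in $[\tau^2/2,\,3\tau^2/2]$, and $\tau'\ge\tau/2$. Hence
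$$\frac{\min(\tau,\tau')}{2\max(\tau,\tau')}\le\langle u,u'\rangle\le\frac{2\min(\tau,\tau')}{\max(\tau,\tau')}. \tag{9}$$
In particular, $\langle u,u'\rangle\ge1/15$ when the classes differ by at most one.

*Case 1: $Q_J\le1$ throughout $A$.* For each class that occurs at some point of $A$, choose one vector $u_k$ of that class. Let $\tilde w$ be the sum of the chosen vectors. By (9), $\|\tilde w\|^2\le72\Lambda$. Also $\tilde w_{m+1}\le\sum_{q\ge0}e^{-q}\le2$.

By (7) and (9), throughout $A$ we have $\pi^1=0$ and
$$\langle\pi^0,\tilde w\rangle\ge\langle S_J,\tilde w\rangle\ge K/15 .$$
The vector $w=\kappa\tilde w/(11K)$ has the required properties.

*Case 2: $Q_J(\xi)>1$ for some $\xi\in A$.* By (8), $\|M^J(\xi)\|>\sigma$. Each increment of $\ell$ changes $\|M^\ell\|$ by at most $h$. So we can fix $\ell$ such that $M=M^\ell(\xi)$ satisfies
$$\sigma/5\le\|M\|\le\sigma/4 .$$
Take any $\xi'\in A$, and mark its quantities with primes. Let $D(t)=h\,\#\{k<\ell:\tau_k\ge t\}$. We claim that
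$$D(t)\le D'(t/2)+8\eta s/t+h\qquad(t\ge s), \tag{10}$$
and likewise with $\xi$ and $\xi'$ exchanged.

To see this, put $j=\lceil8\eta s/(ht)\rceil$ and $\omega=(1-h)^j$, so that $1-\omega\ge4\eta s/t$. If $j\le l<\ell$ and $\tau_l\ge t$, then Lemma 4.1(a) gives
$$\tau'_{l-j}\ge\frac{Z'_l-\omega Z'_{l-j}}{1-\omega}\ge\tau_l-\frac{2\eta s}{1-\omega}\ge\frac t2 .$$
At most $j$ indices are lost in this shift, which proves (10).

Since $M_q=D(se^q)-D(se^{q+1})$, the two forms of (10) imply
$$M_q\le M'_{q-1}+M'_q+M'_{q+1}+z_q,\qquad z_q=16\eta e^{-q}+2h,$$
and the same with $M$ and $M'$ exchanged. Over the possible classes,
$$\|z\|\le18\eta+2h\sqrt{6\Lambda}\le\sigma/10 .$$
Hence $\|M'\|\le3\|M\|+\|z\|<\sigma$. By (8) and (7), $\pi^0(\xi')\ge S'_\ell$. Therefore
$$\langle\pi^0(\xi'),S_\ell\rangle\ge\tfrac1{15}\sum_qM_q(M_q-z_q)\ge\tfrac1{30}\|M\|^2 .$$

With $\tilde w=S_\ell/\|S_\ell\|$, (8) gives $\langle\pi^0(\xi'),\tilde w\rangle\ge\sigma/600$. Our choice of $\gamma$ and Lemma 4.2 give $192\|\pi^1(\xi')\|\le\sigma/1200$. The vector $w=\kappa\tilde w/2$ has the required properties. ∎

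### 4.2 The chain

Let $\psi_1(t)$ and $\psi_2(t)$ be the projections of $t-1$ and $(7-t)/6$ onto $[0,1]$. For $y\in\mathbb R^m$, with the convention $y_0=2$, define $\xi(y)\in\Xi$ by
$$\xi_j(y)=\big(y_j-1+3\psi_1(y_{j-1})\psi_2(y_j)\big)_+,\qquad1\le j\le m .$$
This map is 4-Lipschitz and nondecreasing, and $y_j-1\le\xi_j\le(y_j+2)_+$. Almost everywhere, its only nonzero partial derivatives are the following:

- $\partial_j\xi_j\in[0,1]$, and it is at least $1/2$ where $\xi_j>0$.
- $\partial_{j-1}\xi_j\in[0,3]$, and it vanishes unless $1<y_{j-1}<2$ and $\xi_j\le6$.

Let $y^-_j=(-y_j-1)_+$, and set
$$F(y)=72\sqrt{s^2+\|y^-\|^2}-P(\xi(y)).$$
We call the first term the penalty. It is nonincreasing in every coordinate.

At almost every $y$, the map $\xi$ and all the $Z_k\circ\xi$ are differentiable. At such a point $Z_k\circ\xi$ has the same gradient as its active piece, which touches it from above. So $\nabla(P\circ\xi)=(D\xi)^T\pi$ almost everywhere. Lemma 4.2 then gives, with $L=152$,
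$$\|\nabla(P\circ\xi)\|\le16,\qquad\|\nabla F\|\le L,\qquad|\partial_jF(y)|\le L\kappa(1+|y_j|). \tag{11}$$

For $x\in\mathbb R^m$ define the open set
$$\mathcal U(x)=\Big\{y:\ \|y-x\|<\frac{\eta s}8,\quad|y_j-x_j|<\frac{1+|x_j|}{20}\ \text{ for all }j\Big\}.$$

**Lemma 4.4.** If $x_m<3$, there is a $v$ with $\|v\|\le1$ such that $\langle\nabla F(y),v\rangle\le-c\kappa$ for almost every $y\in\mathcal U(x)$.

*Proof.* Let $i<m$ be the last index with $x_i\ge3$, or $i=0$ if there is none. On $\mathcal U(x)$ we have $\psi_1(y_i)=1$, and $\xi_j\le6$ for $i<j\le m$. Let $\mathbf e$ be the coordinate vector with index $i+1$.

*Case 1: $\|x^-\|>s$.* Take $v=x^-/\|x^-\|$. On $\mathcal U(x)$,
$$\langle y^-,v\rangle\ge\tfrac12\|x^-\|,\qquad\sqrt{s^2+\|y^-\|^2}\le2\|x^-\| .$$
By (11), $\langle\nabla F,v\rangle\le-18+16=-2$.

*Case 2: $\|x^-\|\le s$ and $x_{i+1}\le-3/2$.* Take $v=\mathbf e$. On $\mathcal U(x)$ we have $y^-_{i+1}\ge1/4$ and $\sqrt{s^2+\|y^-\|^2}\le2s$. So the penalty has derivative at most $-9\kappa$ along $v$. Moreover $\xi_{i+1}\le1$ and $y_{i+1}<1$, so $|\partial_{i+1}(P\circ\xi)|\le4\kappa$. The total is at most $-5\kappa$.

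*Case 3: $x_{i+1}>-3/2$.* Now $\xi_{i+1}\ge1/4$ on $\mathcal U(x)$. Lemma 4.1(c) gives $\pi_j=\kappa\xi_j\pi_{m+1}$ for all $j>i$. Hence
$$\partial_{i+1}(P\circ\xi)=\kappa b\,\pi_{m+1},\qquad b=\sum_{j=1}^m\xi_j\,\partial_{i+1}\xi_j\in[1/8,\,24].$$

Apply Lemma 4.3 to $A=\xi(\mathcal U(x))$, and take $v=\hat w+sw_{m+1}\mathbf e$. Then $v\ge0$, $\|v\|\le1$, and
$$\langle\nabla(P\circ\xi),v\rangle=\langle\pi,w'\rangle,$$
where the first $m$ entries of $w'$ are those of $(D\xi)\hat w$ and its last entry is $bw_{m+1}$.

We have $\|w'\|\le24\|w\|$, and $w'_j\ge w_j/8$ whenever $\xi_j>0$. The vector $\pi^0$ is nonnegative and vanishes where $\xi$ does. Therefore
$$\langle\pi,w'\rangle\ge\tfrac18\langle\pi^0,w\rangle-24\|w\|\,\|\pi^1\|\ge c\kappa .$$
The penalty does not increase along $v\ge 0$, which finishes the proof. ∎

**Proposition 4.5.** Under (5), there is a differentiable function $\tilde F:\mathbb R^m\to\mathbb R$ with the following properties.

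(i) $\|\nabla\tilde F\|\le L$, the gradient is $C\kappa$-Lipschitz, and $\tilde F(0)-\inf\tilde F\le63\kappa e^{2K}m$.

(ii) If $N\ge1$ and $|x_j|\le1/2$ for all $j\ge N$, then $\partial_j\tilde F(x)=0$ for all $j>N$.

(iii) If $x_m<3$, then $\|\nabla\tilde F(x)\|\ge c_1\kappa$, where $c_1\in(0,1]$ is absolute.

(iv) $\langle\nabla\tilde F(x),x\rangle\ge-B$ for all $x$, where $B=2Lm(a_0m+s+3)$.

*Proof.* Lemma A.1 supplies an $\tilde F$ with a $C\kappa$-Lipschitz gradient, with $\inf F\le\tilde F\le F$, and with
$$\nabla\tilde F(x)\in\operatorname{conv}\bigcup_{y\in\mathcal U(x)}\bar\partial F(y). \tag{12}$$
Clarke subgradients are convex combinations of limits of gradients, and any null set may be avoided in taking these limits [13, Theorem 2.5.1]. So every non-strict linear inequality that holds for $\nabla F$ almost everywhere on $\mathcal U(x)$ also holds for $\nabla\tilde F(x)$. This gives the gradient bound in (i), and it gives (iii) by Lemma 4.4.

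The penalty is smallest at $0$, so the gap is at most $\sup P\le3(a_0m+s)$. By (5), this is at most $63\kappa e^{2K}m$.

Under the hypothesis of (ii), every $y\in\mathcal U(x)$ has $|y_j|<1$ for $j\ge N$. Then $\xi_j=0$ and $y_j^-=0$ for $N<j\le m$. So $\partial_jF=0$ on $\mathcal U(x)$ for these $j$.

For (iv), treat each coordinate separately.

- If $x_j\le-3$, only the penalty depends on $y_j$ in $\mathcal U(x)$, so $\partial_j\tilde F(x)\le0$.
- If $x_j\ge2(a_0m+s+3)$, then $\xi_j>Z_0$ and $y_j>2$ on $\mathcal U(x)$. No active tail contains the entry $j$, so $\pi_j=0$ and $\partial_j\tilde F(x)=0$.
- Otherwise $|x_j\,\partial_j\tilde F(x)|\le B/m$. ∎

### 4.3 Arbitrary randomized algorithms

**Theorem 4.6.** There are absolute constants $c,C>0$ with the following property. Suppose $G\ge C\epsilon$ and $T\ge C$, and consider a randomized algorithm that makes fewer than
$$c\,T\exp\Big(-C\frac\epsilon G\sqrt{\log T}\Big)$$
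calls to a local oracle. Then there is a $G$-Lipschitz function $r$ on $\mathbb R^n$, with a $\rho$-Lipschitz gradient and $r(0)-\inf r\le\Delta$, for which the output is $\epsilon$-stationary with probability at most $1/4$. The dimension $n$ is polynomial in $T$. The set $X$ may be taken to be $\mathbb R^n$ or a sufficiently large cube centered at $x_0=0$.

*Proof.* We first work with arbitrary parameters satisfying (5).

*Embedding.* Split $\mathbb R^n$ into $m$ blocks of dimension $D$. Choose $o_j$ uniformly and independently on the unit sphere of block $j$, and let $O=[o_1,\dots,o_m]$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. For a radius $R\ge s$, put $\varphi(x)=\zeta(\|x\|/R)\,x$.

The function $\tilde F(O^T\varphi(x))$ has Lipschitz constant at most an absolute constant $C_1$. Define
$$f(x)=\tilde F(O^T\varphi(x))+\psi(\|x\|),\qquad\psi(0)=0,\quad\psi'(t)=(C_1+1)\min\{(t/R-1)_+,1\}.$$
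The derivative of $\varphi$ is bounded by $C$ and is $(C/R)$-Lipschitz. Hence, for an absolute $C_2\ge1$, the function $f$ is $C_2$-Lipschitz, its gradient is $C_2\kappa$-Lipschitz, and its gap is at most $C_2\kappa e^{2K}m$.

If $\|x\|\ge2R$, then $\|\nabla f(x)\|\ge1$. If $\|x\|<2R$, Proposition 4.5(iv) gives
$$\|\nabla f(x)\|^2\ge\|\nabla\tilde F(O^Tx)\|^2-2(C_1+1)B/R .$$
Take $R=s+4(C_1+1)B/(c_1\kappa)^2$ and $c_2=c_1/2$. Then
$$|o_m^T\varphi(x)|<1/2\quad\Longrightarrow\quad\|\nabla f(x)\|>c_2\kappa. \tag{13}$$

*Hiding the chain.* Let $f^k$ be $f$ with $o_{k+1},\dots,o_m$ replaced by zero. By Proposition 4.5(ii), $f$ and $f^k$ agree near $x$ whenever $|o_j^T\varphi(x)|<1/2$ for all $j\ge k$.

Consider an algorithm with queries $x^1,\dots,x^{m-1}$ and output $x^m$. Simulate it by answering the $k$th query with $f^k$. In this simulation, $x^k$ is independent of $o_k,\dots,o_m$. Since $\|\varphi\|\le3R$, Chebyshev's inequality gives
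$$\mathbb P\big(|o_j^T\varphi(x^k)|\ge1/2\big)\le36R^2/D\qquad(j\ge k).$$
Take $D=\lceil144m^2R^2\rceil$. With probability at least $3/4$, none of these events occurs. In that case the simulation coincides with the run on $f$, by induction on $k$, and (13) applies to the output. Averaging shows that the failure probability is at least $3/4$ for some fixed $O$.

*Scaling.* Put $C_3=C_2/c_2$, and choose
$$\kappa=\max\Big\{\frac{C_3\epsilon}G,\frac1{\sqrt{\log T}}\Big\},\qquad K=\kappa\sqrt{\log T},\qquad m=\Big\lfloor\frac{Te^{-2K}}{C_3^2}\Big\rfloor .$$
For $G\ge C_3\epsilon$ and large $T$, we have $\kappa\le1$, $1\le K\le\sqrt{\log T}$ and $m\ge\log T$. So (5) holds with $\Lambda=\log T$, and $n=mD$ is polynomial in $T$. Define
$$r(x)=\frac{\epsilon\delta_0}{c_2\kappa}\,f(x/\delta_0),\qquad\delta_0=\frac{C_3\epsilon}\rho .$$
Its Lipschitz constant is at most $C_3\epsilon/\kappa\le G$, its gradient is $\rho$-Lipschitz, and its gap is at most $C_3^2e^{2K}m\epsilon^2/\rho\le\Delta$. The conclusion of (13) becomes $\|\nabla r\|>\epsilon$. Since $K\le1+C_3(\epsilon/G)\sqrt{\log T}$, the number $m$ is at least the bound in the theorem.

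*Bound constraints.* Let $X$ be a cube centered at $0$ that contains the ball of radius $4R\delta_0$. We have $\|\nabla r\|/\rho\le\delta_0/\kappa\le R\delta_0$. Outside the ball of radius $3R\delta_0$, the gradient $\nabla r(x)$ is a positive multiple of $x$. Hence $x-\nabla r(x)/\rho\in X$ for every $x\in X$, and $\rho\|d(x)\|=\|\nabla r(x)\|$ on $X$. ∎

Theorems 3.2 and 4.6 together prove (2).

## 5 Applications

The first application answers the question posed in Section 1.1.

**Corollary 5.1.** Fix $G,\Delta,\epsilon$ with $G\ge C\epsilon$. Consider closed convex sets $X$ of any dimension and second stages that are $G$-calm on $X$, with $r_\mu(x_0)-\inf_Xr_\mu\le\Delta$. Suppose that each oracle call solves the penalized second stage globally at a point of $X$. As $\mu\to\infty$, the worst-case number of calls needed by a randomized algorithm to find an $\epsilon$-stationary point of $r_\mu$ with probability at least $1/2$ is
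$$\mu\exp\big(-\Theta(\sqrt{\log\mu})\big).$$

*Proof.* Set $\rho=2\mu$. Lemma 2.2(a) and Theorem 3.2 give the upper bound. For the lower bound, apply Lemma 2.2(b) to the instances of Theorem 4.6 on a cube. ∎

The second application concerns general Lipschitz functions. The Goldstein subdifferential $\partial_\delta r(x)$ is the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$. A point is $(\delta,\epsilon)$-stationary if this set contains a vector of norm at most $\epsilon$.

We use the following result of Davis, Drusvyatskiy, Lee, Padmanabhan and Ye [14], for an oracle that supplies values and, where they exist, gradients. Given a $G$-Lipschitz $r$ and a point $x$, their randomized minimal-norm procedure makes $O(G^2/\epsilon^2)$ calls in expectation. It returns $g\in\partial_\delta r(x)$ such that
$$\|g\|\le\epsilon\qquad\text{or}\qquad r(x-\delta g/\|g\|)\le r(x)-\delta\|g\|/4 .$$

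**Corollary 5.2.** Let $G\ge C\epsilon$ and $T_\delta=\Delta/(\delta\epsilon)\ge C$. Consider $G$-Lipschitz functions on $\mathbb R^n$ with gap at most $\Delta$. The dimension-free randomized complexity of finding a $(\delta,\epsilon)$-stationary point with probability at least $1/2$ lies between
$$c\,T_\delta\,e^{-C(\epsilon/G)\sqrt{\log T_\delta}}\qquad\text{and}\qquad C\,\frac{G^2}{\epsilon^2}\,T_\delta\,e^{-c(\epsilon/G)\sqrt{\log T_\delta}} .$$

*Proof.* If $\nabla r$ is $(\epsilon/\delta)$-Lipschitz, a $(\delta,\epsilon)$-stationary point has gradient norm at most $2\epsilon$. So Theorem 4.6 gives the lower bound.

For the upper bound, let $\mathrm{Walk}_0(x)$ run the procedure of [14]. It returns $x$ if $\|g\|\le\epsilon$, and $x-\delta g/\|g\|$ otherwise. Property (S) holds with decrease $(\epsilon/2)\delta/2$ and with $(\delta,\epsilon)$-stationarity as the goal. The analysis of Section 3.2 therefore applies with $\epsilon/2$ in place of $\epsilon$. ∎

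For fixed $G,\Delta,\epsilon$ with $G\ge C\epsilon$, the complexity as $\delta\to0$ is thus $\delta^{-1}\exp(-\Theta(\sqrt{\log(1/\delta)}))$. In particular, the rate $\Delta G^2/(\delta\epsilon^3)$, which [6] proves optimal for zero-respecting algorithms when $\delta\gtrsim\epsilon\Delta/G^2$, is not optimal among randomized algorithms for very small $\delta$.

## 6 Conclusions

For Lipschitz upper-$C^2$ objectives on convex sets, with $G/\epsilon$ and $T$ above an absolute constant, the largest possible saving over the bound $2T$ is a factor $\exp(\Theta((\epsilon/G)\sqrt{\log T}))$, up to constants. Random extrapolation attains this saving using subgradients alone. No local information about the objective yields more.

The result is asymptotic, and its constants are far too weak to predict running times. The hard instances are high-dimensional and are not claimed to arise from power networks. We have not determined the constant in the exponent, the complexity when $G/\epsilon$ is close to one, or whether a deterministic algorithm can achieve the same saving.

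## Appendix A: Smoothing of the chain

**Lemma A.1.** Let $F:\mathbb R^m\to\mathbb R$ be bounded below and $L$-Lipschitz, with $|\partial_jF(y)|\le L\kappa(1+|y_j|)$ almost everywhere. Put $\lambda=\eta s/(100L)$. Then the Lasry–Lions regularization
$$\tilde F(x)=\max_z\Big\{F_\lambda(z)-\frac{\|z-x\|^2}\lambda\Big\},\qquad F_\lambda(z)=\min_y\Big\{F(y)+\frac{\|y-z\|^2}{2\lambda}\Big\},$$
has a $(2/\lambda)$-Lipschitz gradient and satisfies $\inf F\le\tilde F\le F$ and (12).

*Proof.* The choice $z=x$ gives $\tilde F\ge\inf F$, and the choice $y=x$ gives $\tilde F\le F$.

The function $\phi(z)=\|z\|^2/(2\lambda)-F_\lambda(z)$ is a maximum of affine functions. By Danskin's theorem, $\lambda\,\partial\phi(z)$ is the convex hull of the minimizers $y$ defining $F_\lambda(z)$. Completing the square gives
$$\tilde F(x)=\frac{\|x\|^2}\lambda-\min_z\Big\{\phi(z)+\frac{\|z-2x\|^2}{2\lambda}\Big\}.$$
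So the optimal $z$ is $\operatorname{prox}_{\lambda\phi}(2x)$, and $\nabla\tilde F(x)=(2z-2x)/\lambda$. The map $2\operatorname{prox}_{\lambda\phi}-I$ is nonexpansive, so this gradient is $(2/\lambda)$-Lipschitz.

The optimality condition for $z$ says that $2x-z$ is a convex combination of minimizers $y$. Hence $\nabla\tilde F(x)$ is a convex combination of the vectors $(z-y)/\lambda$, and each of these belongs to $\bar\partial F(y)$. It remains to check that each such $y$ lies in $\mathcal U(x)$.

Put $\beta=\lambda L\kappa=\eta/100$. The bounds on $\nabla F$ extend to Clarke subgradients, so
$$\|z-y\|\le\beta s,\qquad|z_j-y_j|\le\beta(1+|y_j|).$$
The second inequality implies $|z_j-y_j|\le2\beta(1+|z_j|)$. Since $2(z-x)$ is a convex combination of the vectors $z-y$, we obtain $\|z-x\|\le\beta s/2$ and $|z_j-x_j|\le\beta(1+|z_j|)$. The latter implies $|z_j-x_j|\le2\beta(1+|x_j|)$. Altogether,
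$$\|y-x\|\le\tfrac32\beta s,\qquad|y_j-x_j|\le6\beta(1+|x_j|),$$
so $y\in\mathcal U(x)$. ∎
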